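\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Can recomputation make online paging competitive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peserico and Scquizzato proved that, when the first access to a newly computed page is free, no online paging algorithm is competitive, however much its memory $k$ exceeds the memory $h$ of the offline optimum. But a page that was computed once can be computed again, and this defeats their hard instances. We strengthen their theorem to algorithms that may recompute pages. For all $k\ge h\ge 3$, no online algorithm, even a randomized one, is competitive if it averages at most $c\,h^3/(k+h^2)$ recomputations per operation, where $c>0$ is an absolute constant. For $k\le\binom{h-1}{2}+1$ no constant number of recomputations per operation is enough, and for $k\le 2h-3$ no amount of recomputation is.

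These bounds are essentially tight when evictions and bookkeeping are free and the offline optimum does not recompute. Deterministic algorithms are then competitive as soon as $k\ge 2h-2$, and need only $O(h^3/k)$ recomputations per operation as soon as $k>\binom h2$, however long the computation. Thus memory $\Theta(h^3)$ is necessary and sufficient to be competitive while at most doubling the work. If the optimum may recompute too, a randomized algorithm with memory $4h$ and unlimited recomputation is still competitive against an oblivious adversary, with a ratio doubly exponential in $h$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This work extends the impossibility theorem of Peserico and Scquizzato~\cite{PS} for zero-in paging to online algorithms that may recompute an evicted page instead of loading it, and determines how far it can be extended. Section~\ref{sec:paging} reviews that theorem and earlier work on recomputation. Section~\ref{sec:model} defines the model, in which a computation of $n$ operations is revealed one operation at a time, and explains why new hard instances are needed. Section~\ref{sec:work} proves the main result: for all memory sizes $k\ge h\ge3$, a randomized online algorithm with at most $2^{-17}h^3n/(k+h^2)$ recomputations incurs $\Omega(n)$ faults on computations that cost the offline optimum at most $h/2$. The impossibility result of~\cite{PS} is the case of zero recomputations. Section~\ref{sec:memory} shows that competitiveness is impossible with any amount of recomputation for $k\le2h-3$, and with any linear amount for $k\le\binom{h-1}2+1$.

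Section~\ref{sec:tight} gives deterministic algorithms that are competitive against an optimum that does not recompute, as in~\cite{PS}. They match the threshold $2h-3$ exactly, the quadratic threshold to within one page of offline memory, and the bound of Section~\ref{sec:work} to within an absolute constant factor for all $k>\binom h2$. Section~\ref{sec:offline} lets the optimum recompute as well, and gives a randomized competitive algorithm with memory $4h$ and unlimited recomputation. All these algorithms treat evictions and bookkeeping as free. Section~\ref{sec:end} summarizes the results and lists what remains open.

\section{Paging and pebbling}
\label{sec:paging}
A paging algorithm serves page requests with a memory of $k$ pages, and pays one \emph{fault} for each page it loads. In the model of Sleator and Tarjan~\cite{ST}, LRU incurs at most $k/(k-h+1)$ times as many faults as an optimal offline algorithm with memory $h\le k$, up to an additive constant. Peserico and Scquizzato~\cite{PS} observed that this model charges for the first access to a page even when the processor has just created it. Their \emph{zero-in} model waives the charge, and their main theorem~\cite[Theorem~2]{PS} states that competitiveness is then lost for every $k$, even with randomization. The proof uses $\ell$ generations of a genetic algorithm or beam search, each with $m$ random survivors out of more than $2k$ solutions. An offline algorithm with memory $3m+1$ incurs at most $m$ faults, and every online algorithm at least $m(\ell-1)/2$ in expectation. They ask whether this result can be mitigated without incorrect assumptions.

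Their precedent for free creation is the red-blue pebble game of Hong and Kung~\cite{HK}. In that game the move that creates a value may be repeated, again with no I/O. Trading memory for such repetitions is the subject of checkpointing~\cite{Griewank}. Ben-Amram and Petersen~\cite{BP} and Matias and Porat~\cite{MP} step backwards in a list of length $n$ in time $O(jn^{1/j})$ with $j$ pointers. The latter also roll back arbitrary programs, at the price of a memory factor logarithmic in the running time. Bar-On et al.~\cite{BarOn} study how to keep checkpoints evenly spaced online. Closest to our setting, Kirisame et al.~\cite{DTR} recompute evicted tensors online, and prove an $\Omega(n/k)$ overhead for deterministic eviction heuristics against an offline algorithm that may reorder the computation. These bounds concern running time. Here the objective is the number of faults, the order of the operations is fixed, and the memory may not grow with $n$.

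\section{Paging with recomputation}
\label{sec:model}
Throughout, $k\ge h\ge3$. A \emph{computation} $\sigma$ is a sequence of \emph{operations} $1,\dots,n$. Operation $t$ has a set $O_t$ of \emph{operands}, with $1\le|O_t|\le h-1$, and creates a new page $v_t$, its \emph{result}. Each operand is an \emph{input} page or the result of an earlier operation. Pages are never modified, and a result depends only on the operands. We view the pages as a directed acyclic graph, with an edge from each page of $O_t$ to $v_t$.

An algorithm starts with an empty memory and has three moves:
\begin{enumerate}
\item evict a page, at no cost;
\item load an input or a previously created page, which is a \emph{fault};
\item execute an operation whose operands are all in memory, placing the result in a free slot.
\end{enumerate}
Every operation must be executed, and the first executions must occur in the given order. Every further execution is a \emph{recomputation}. An online algorithm learns operation $t+1$ only after executing operation $t$. As usual in competitive analysis, it may remember and analyse past requests at no cost.

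Write $f(\sigma)$ and $r(\sigma)$ for the numbers of faults and recomputations of the online algorithm under discussion, which has memory $k$. Write $\OPT(\sigma)$ for the least number of faults achievable offline with memory $h$ and no recomputation. The online algorithm is \emph{competitive}, with ratio $c$, if $\E f(\sigma)\le c\cdot\OPT(\sigma)+\alpha$ for all $\sigma$, where $c$ and $\alpha$ do not depend on $\sigma$. Computations are fixed in advance, so the adversary is oblivious.

The instances of~\cite{PS} are easy in this model. Treat the creation of each solution as one operation on the previous survivors. An online algorithm can keep the last two sets of survivors, and recompute each new survivor from its parents when it is first used. With memory $2m+1$ and $m$ recomputations per generation, it faults only on the inputs.

Our lower bounds use a standard pebbling observation (see, e.g.,~\cite{Cook}). A directed path \emph{avoids} a set $P$ if none of its pages, endpoints included, is in $P$.

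\begin{lemma}
\label{lem:path}
Suppose the memory holds exactly the set $P$ at one moment, holds a page $y$ at a later moment, and no fault occurs in between. Then every page with a path to $y$ avoiding $P$ is computed between the two moments. In particular, no input has such a path.
\end{lemma}
\begin{proof}
A page outside $P$ can enter the memory in this period only by being computed, and its predecessor on the path is then in memory. Apply this backwards along the path, starting from $y$.
\end{proof}

\section{Online paging with little recomputation}
\label{sec:work}
The hard computation evaluates a recurrence and occasionally looks back at an earlier term. Three effects each contribute a factor of order $h$ to the bound. Restarting the recurrence takes about $h/2$ pages. The online memory must be shared among about $h/2$ time scales. Finally, each time scale forces recomputations of its own.

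Let $w=\lfloor h/2\rfloor$ and $L=h-1-w$, so that $w\ge h/3$ and $L\ge h/4$. Fix a power of two $N_0\ge20kw^2$, and let $N_i=2^iN_0$. Let $N=\ell N_L$ for a positive integer $\ell$. The inputs are $x_{1-w},\dots,x_0$, and for $t=1,\dots,N$ the \emph{term} $x_t$ is computed from $x_{t-1}$ and $x_{t-w}$.

For each \emph{level} $i=1,\dots,L$, partition $\{1,\dots,N\}$ into \emph{blocks} of $N_i$ consecutive indices. Each block has a \emph{probe}: an operation whose only operand is $x_u$, with $u$ drawn uniformly and independently from the first half of the block, and whose result is never used. Right after $x_t$ come the probes of the blocks ending at $t$, in increasing order of level. Call this random computation $\sigma_\ell$. It has a fixed number $n\le2N$ of operations, each with at most two operands.

\begin{lemma}
\label{lem:off}
$\OPT(\sigma_\ell)\le w$.
\end{lemma}
\begin{proof}
Load the inputs. Keep the last $w$ pages of the recurrence and, for each level, the operand of its next probe once that operand exists. With one slot for the result, this takes $w+L+1=h$ slots.
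\end{proof}

\begin{lemma}
\label{lem:on}
Every online algorithm with memory $k$ satisfies
\[
\E r(\sigma_\ell)+N_L\,\E f(\sigma_\ell)\ \ge\ \frac{L^2w\,N}{64\,(8k+wL)}.
\]
\end{lemma}
\begin{proof}
Identify each term with its index. Let $P_t$ be the memory contents right after $x_t$ is first computed. For a block $\beta$ with first half $I_\beta$ and second half $J_\beta$, put
\[
m_\beta=|I_\beta|=|J_\beta|,\qquad k_\beta=\min_{t\in J_\beta}|P_t\cap I_\beta|,
\]
and let $t_\beta$ be the first index attaining the minimum. Let $X_\beta$ be the number of terms in $I_\beta$ that have a path avoiding $P_{t_\beta}$ to the operand of the probe of $\beta$.

We first show that
\begin{equation}
\label{eq:charge}
r(\sigma_\ell)+N_L\,f(\sigma_\ell)\ge\sum_\beta X_\beta .
\end{equation}
The \emph{period} of $\beta$ runs from the first computation of $x_{t_\beta}$ to the first execution of the probe of $\beta$. Throughout it, the newest term belongs to $J_\beta$. If the period contains no fault, then by Lemma~\ref{lem:path} it contains $X_\beta$ recomputations of terms in $I_\beta$. No recomputation is counted for two blocks, because at most one block has the recomputed term in its first half and the newest term in its second half. A fault lies in the period of at most one block per level, and the values $X_\beta$ of these blocks add up to at most $N_0+\dots+N_{L-1}<N_L$. This proves~\eqref{eq:charge}.

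Next we bound a single $X_\beta$. Condition on the random bits of the algorithm and on all probes before that of $\beta$. This fixes $k_\beta$ and $P=P_{t_\beta}$, and leaves the probed index uniform in $I_\beta$. Let $D\ge1$ be the least power of two with $D\ge2k_\beta/w$, so that $D\le(4k_\beta+w)/w\le5k$. Cut $I_\beta$ into $D$ segments of length $g=m_\beta/D\ge4w^2$. At least half of the segments contain fewer than $w$ pages of $P$. Consider one of these.

Call an index $s$ in the first half of the segment \emph{good} if $s,\dots,s+w-1$ all lie in that half and outside $P$. Call an index $u$ in the second half \emph{good} if $u-w+1,\dots,u$ all lie in that half and outside $P$. Each half has at most $(w-1)+(w-1)w<w^2$ indices that are not good, hence at least $g/4$ good ones. Moreover, some residue class modulo $w$ has no page of $P$ in the segment. So every good $s$ has a path avoiding $P$ to every good $u$: take steps of length $1$ into that class, steps of length $w$ into $\{u-w+1,\dots,u\}$, and steps of length $1$ to $u$.

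With probability at least $1/8$ the probed index is a good index in the second half of such a segment, and then $X_\beta\ge g/4$. The conditional expectation of $X_\beta$ is therefore at least $g/32$, and so
\begin{equation}
\label{eq:block}
\E X_\beta\ge\frac{w}{32}\,\E\,\frac{m_\beta}{4k_\beta+w}.
\end{equation}

It remains to sum over the blocks. We have $\sum_\beta m_\beta=LN/2$. For a fixed $t$ the sets $I_\beta$ with $t\in J_\beta$ are disjoint, so in every run
\[
\sum_\beta m_\beta k_\beta\le\sum_{t=1}^N\ \sum_{\beta:\,t\in J_\beta}|P_t\cap I_\beta|\le kN .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_\beta\frac{m_\beta}{4k_\beta+w}\ge\frac{(LN/2)^2}{4kN+wLN/2}=\frac{L^2N}{2(8k+wL)}.
\]
Combining this with~\eqref{eq:charge} and~\eqref{eq:block} proves the lemma.
\end{proof}

Since $L^2w\ge h^3/48$, $wL\le h^2$ and $N\ge n/2$, the bound of Lemma~\ref{lem:on} is at least $2^{-16}h^3n/(k+h^2)$. The two lemmas give our main theorem.

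\begin{theorem}
\label{thm:main}
Let $k\ge h\ge3$ and $\gamma=2^{-17}h^3/(k+h^2)$. For every $\ell$, and every randomized online algorithm with memory $k$,
\[
\E r(\sigma_\ell)\le\gamma n\quad\Longrightarrow\quad\E f(\sigma_\ell)\ge\frac{\gamma}{N_L}\,n,
\]
whereas $\OPT(\sigma_\ell)\le h/2$. Here $N_L$ does not depend on $\ell$. Hence no online algorithm that performs at most $\gamma n$ expected recomputations on all sufficiently long computations is competitive, even if every operation has at most two operands.
\end{theorem}

To recover the impossibility result of~\cite{PS}, replace each operation of $\sigma_\ell$ by requests for its operands and then for its result, and declare all results zero-in. The offline cost is still at most $w$. An online paging algorithm with memory $k$ for these requests yields an algorithm for $\sigma_\ell$ with memory $k+3$, no recomputation and no additional faults: the extra slots hold the operands and result of the current operation. By Theorem~\ref{thm:main} its expected number of faults is unbounded.

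\section{Online paging with little memory}
\label{sec:memory}
When $k$ is small, much more recomputation fails to help. The two constructions of this section use the random survivor of~\cite{PS}, but postpone its selection. Their operations have up to $h-1$ operands. Put $F=h-2$. We describe the computations through \emph{registers}, which are names for pages. Each register initially names its own input, and assigning to it changes only the page it names.

\begin{theorem}
\label{thm:unlimited}
If $h\le k\le2h-3$, no randomized online algorithm is competitive, even with unlimited recomputation.
\end{theorem}
\begin{proof}
Use registers $X_1,\dots,X_F,Y$. To \emph{advance} $X_a$ is to assign to it a page computed from $X_a$ alone. Repeat the following round.
\begin{enumerate}
\item Advance every $X_a$. Then assign to $Y$ a page computed from $X_1,\dots,X_F,Y$.
\item Compute $2h$ \emph{candidates}, each from $X_1,\dots,X_F$.
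\item Advance every $X_a$. Then compute a page $z$ from $X_1,\dots,X_F$.
\item Assign to $Y$ a page computed from one operand. This operand is $Y$ with probability $1/2$, and otherwise a uniformly random candidate of this round.
\end{enumerate}
An offline algorithm keeps $X_1,\dots,X_F$, whichever of $Y$ and the candidates will be read next, and a free slot. It faults only on the $h-1$ inputs. We show that an online algorithm faults with probability at least $1/4$ in every round after the first.

The successive values of $X_a$ form a path from an input, which we call \emph{thread} $a$. Right after the last operation of step~1, the memory holds its $F+1$ operands, its result, and at most $F-1$ other pages, since $k\le2F+1$. So some thread $a$ has none of its earlier values in memory. Suppose no fault occurs from then until $z$ is computed, and let $P$ be the memory contents at that moment. By Lemma~\ref{lem:path}, those earlier values are not in $P$ either. Besides $z$ and its operands, $P$ contains at most $F$ pages.

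If some thread contains none of these pages, then every candidate outside $P$ is reached from an input by a path avoiding $P$. At least half of the candidates are outside $P$, so step~4 forces a fault with probability at least $1/4$.

Otherwise each thread contains one of them, and $z$ is the only page of $P$ outside the threads. Follow thread $a$ to the value that $X_a$ had in step~2 of the previous round. This value has an edge to the page read in step~4 of that round, whichever page that was. From there two edges lead to the current value of $Y$. This path avoids $P$, so step~4 forces a fault with probability at least $1/2$.
\end{proof}

Nesting such rounds gives lower bounds for larger memories. For $0\le j\le h-1$ define
\[
K_j(h)=1+\sum_{i=0}^{j}(h-1-i).
\]
In particular $K_1(h)=2h-2$ and $K_{h-1}(h)=\binom h2+1$.

Fix $1\le j\le h-3$, let $w=F-j$, and let $B\ge4h$ be even. Use registers $X_1,\dots,X_F$. For $w\le i\le F$, a \emph{round of level $i$} consists of three steps.
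\begin{enumerate}
\item Compute $2h$ candidates, each from $X_1,\dots,X_i$.
\item If $i>w$, perform $B$ rounds of level $i-1$, the \emph{children} of this round. If $i=w$, compute $y_a$ from $X_a$ for $a=1,\dots,w$, compute $z$ from $y_1,\dots,y_w$, and assign $y_a$ to $X_a$ for each $a<w$.
\item Choose a candidate of step~1 uniformly at random, the \emph{survivor}. Assign to $X_i$ a page computed from the survivor alone.
\end{enumerate}
Let $\sigma_{\ell,B}$ consist of $\ell$ rounds of level $F$. It has at most $2\ell B^j$ rounds in all, and thus $n\le6h\ell B^j$ operations.

\begin{lemma}
\label{lem:nestedoff}
$\OPT(\sigma_{\ell,B})\le F$.
\end{lemma}
\begin{proof}
Load the inputs. When the innermost round in progress has level $i$, keep the current values of $X_1,\dots,X_i$ that will be read again, with $y_a$ taking the place of $X_a$ once it is computed. Keep also the survivors of the $F-i+1$ rounds in progress. With a slot for the result, this takes at most $F+2=h$ slots.
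\end{proof}

\begin{lemma}
\label{lem:nestedon}
Every online algorithm with memory $k\le K_{j+1}(h-1)$ satisfies
\[
(j+1)\,\E f(\sigma_{\ell,B})+\frac{2^{j+2}}{B^{j+1}}\,\E r(\sigma_{\ell,B})\ge\frac\ell2 .
\]
\end{lemma}
\begin{proof}
Now \emph{thread} $a$ consists of the values of $X_a$ and, if $a\ge w$, the survivors of level $a$. The threads are disjoint paths starting at the inputs.

An \emph{inspection} is a moment right after a page $z$ is first computed. At an inspection, let $P$ be the memory contents and $\rho_i$ the round of level $i$ in progress. Let $Z_F$ consist of the inputs and all pages created up to the end of step~1 of $\rho_F$. For $w\le i<F$, let $Z_i$ consist of the pages created after step~1 of $\rho_{i+1}$ and up to the end of step~1 of $\rho_i$. These sets are disjoint, and they contain none of the pages $y_1,\dots,y_w,z$ of $P$. Since $K_{j+1}(h-1)=w+\sum_{i=w}^Fi$, some $i$ satisfies
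\begin{equation}
\label{eq:exposed}
|P\cap Z_i|<i .
\end{equation}
Call the inspection \emph{late} if every $\rho_i$ with $i<F$ is among the last $B/2$ children of its parent. A late inspection \emph{exposes} each $\rho_i$ that satisfies~\eqref{eq:exposed}.

For an exposed round, consider the first inspection that exposes it, and call the round \emph{struck} if its survivor is not in the corresponding $P$. The survivor is revealed after that inspection, and fewer than $h$ of the $2h$ candidates are in $P$. So an exposed round is struck with conditional probability at least $1/2$.

Consider a struck round $\rho_i$. By~\eqref{eq:exposed}, some thread $a\le i$ has no page in $P\cap Z_i$. If $i=F$, this thread gives a path avoiding $P$ from an input to the survivor, so a fault occurs during $\rho_F$.

If $i<F$, we claim that at least $B^{i-w+1}/4$ pages created in earlier siblings of $\rho_i$ have a path avoiding $P$ to the survivor. Let these siblings be $\tau_1,\dots,\tau_m$, where $m\ge B/2$. The pages of thread $a$ created in them form a path $\pi$ that avoids $P$ and ends at an operand of the survivor. If $a\le w$, then $\pi$ alone has at least $mB^{i-w}$ pages. Suppose $a>w$. For at least $m-i\ge B/4$ indices $p<m$, no page created in $\tau_p$ is in $P$. Such a $\tau_p$ creates at least $B^{i-w}$ consecutive pages of thread $w$. The last of them is an operand of the survivor of the first level-$a$ round within $\tau_{p+1}$ (which is $\tau_{p+1}$ itself if $a=i$). That survivor lies on $\pi$, and the claim follows.

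By Lemma~\ref{lem:path}, unless a fault occurs during $\rho_i$, all these pages are recomputed during $\rho_i$. No recomputation is counted for two rounds: $\rho_i$ is the highest-level round in progress that began after the recomputed page was created.

Give a round of level $i$ the weight $(B/2)^{i-w}$. For an exposed round this is the number of late inspections it contains. Fix a round of level $F$. Each of its $(B/2)^j$ late inspections lies in at least one and at most $j+1$ exposed rounds. Hence the total weight $Q$ of the struck rounds within it, itself included, satisfies
\[
\E Q\ge\tfrac12(B/2)^j\qquad\text{and}\qquad Q\le(j+1)(B/2)^j .
\]
Let $f'$ and $r'$ count the faults and recomputations during this round. If $f'=0$, we have shown that $r'\ge BQ/4$. So in all cases $(j+1)(B/2)^jf'+4r'/B\ge Q$. Take expectations, sum over the $\ell$ rounds of level $F$, and divide by $(B/2)^j$.
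\end{proof}

\begin{theorem}
\label{thm:poly}
Let $1\le j\le h-3$ and $h\le k\le K_{j+1}(h-1)$. Every competitive randomized online algorithm performs $\Omega(n^{1+1/j})$ expected recomputations on some computations of arbitrarily large length $n$, with a hidden constant independent of $n$. In particular, for $k\le\binom{h-1}2+1$ no online algorithm with $O(n)$ expected recomputations is competitive.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:nestedoff}, a competitive algorithm has $\E f(\sigma_{\ell,B})\le c_0$ for a constant $c_0$ independent of $\ell$ and $B$. Fix a positive integer $\ell\ge4(j+1)c_0$. Lemma~\ref{lem:nestedon} gives $\E r(\sigma_{\ell,B})\ge\ell B^{j+1}/2^{j+4}$, while $n\le6h\ell B^j$. Let $B$ grow. The last statement is the case $j=h-3$, and is vacuous for $h=3$.
\end{proof}

\section{Tight bounds}
\label{sec:tight}
This section matches the lower bounds with deterministic algorithms. They restore missing pages by replaying the computation from a checkpoint. The point is that a bounded number of well-chosen checkpoints suffices, whatever the length of the computation.

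For $s<t$, let $C(s,t)$ be the set of pages that exist after operation $s$, inputs included, and are operands of one of the operations $s+1,\dots,t$. For $s\ge t$ let $C(s,t)=\emptyset$. At step $t$, we call $C(s,t)$ the \emph{checkpoint} at position $s$. For $u<t$,
\[
O_{u+1}\subseteq C(u,t)\qquad\text{and}\qquad C(u+1,t)\subseteq C(u,t)\cup\{v_{u+1}\}.
\]
So from $C(s,t)$ we can \emph{replay} operations $s+1,\dots,t$ without faults, using $|C(u,t)|+1$ slots for operation $u+1$.

Fix an integer $W\ge h-1$. Cut the computation greedily into \emph{phases}: a phase is a maximal run of operations $b+1,\dots,e$ such that $|C(s,e)|\le W$ for all $s\ge b$. The end of a phase is recognized as soon as operation $e+1$ is revealed. Call a page \emph{old} if it exists when the phase begins. Our algorithms empty the memory at the start of each phase, and fault only on the first use of each old page. This makes $|C(b,e)|\le W$ faults per phase.

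\begin{lemma}
\label{lem:phase}
An algorithm with at most $W$ faults per phase is competitive with ratio $W/(W-h+2)$.
\end{lemma}
\begin{proof}
For each phase but the last, $|C(s,e+1)|\ge W+1$ for some $b\le s\le e$. The optimum holds at most $h-1$ pages just before executing operation $s+1$, and it does not recompute. So it incurs at least $W-h+2$ faults between its executions of operations $b+1$ and $e+1$. These periods are disjoint.
\end{proof}

From now on consider one phase, with its operations renumbered $1,\dots,e$. We place $W$ \emph{markers} at position $0$ and move them by the best-fit rule of interval scheduling~\cite{CL,FN}. When operation $t$ is revealed, take its operands $p$ one at a time. Let $\lambda(p)$ be the last operation of the phase before $t$ that created or used $p$, or $1$ if there is none. Among the markers at positions smaller than $\lambda(p)$, move a rightmost one to position $t-1$. Let $\nu(s)$ be the current number of markers at positions $s$ or greater.

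\begin{lemma}
\label{lem:markers}
The required marker always exists. After the moves of step $t$, $|C(s,t)|\le\nu(s)$ for all $s\ge0$. The total distance travelled by the markers in the phase is at most $We$.
\end{lemma}
\begin{proof}
The markers only move right, which gives the last claim. Also $|C(0,t)|\le W=\nu(0)$. For $s\ge1$ we show by induction that $\nu(s)$ equals $g(s)=\max_{u\ge s}|C(u,t)|$. For $t=1$ all markers stay at $0$ and both sides vanish.

For $t\ge2$, add the operands one at a time. Among the positions $u\ge1$, an operand $p$ joins the checkpoint at $u$ exactly when $\lambda\le u\le t-1$, where $\lambda=\lambda(p)$. Thus $g(\lambda)$ rises by one. It remains at most $W$, so some marker lies to the left of $\lambda$; let $a$ be the rightmost such position. For $\lambda\le s\le t-1$, the value $g(s)$ rises by one. For $1\le s<\lambda$ it becomes $\max\{g(s),g(\lambda)+1\}$. This is a rise by one if no marker lies in $[s,\lambda)$, that is if $s>a$, and no change otherwise. Moving a marker from $a$ to $t-1$ has the same effect on $\nu$.
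\end{proof}

\begin{theorem}
\label{thm:upper}
There are deterministic online algorithms with the following guarantees on every computation of $n$ operations.
\begin{enumerate}
\item[(a)] For $k\ge\binom h2+1$: ratio $h-1$ and at most $(h-1)n$ recomputations.
\item[(b)] For $k\ge K_j(h)$, where $1\le j\le h-1$: ratio $h-1$ and at most $6h\,n^{1+1/j}$ recomputations.
\item[(c)] For $k\ge4h^2$: ratio $2$ and at most $32h^3n/k$ recomputations.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $W=h-1$ in (a) and (b), and $W=2h-2$ in (c). Lemma~\ref{lem:phase} then gives the ratios. It suffices to prove the recomputation bounds for one phase, with $e$ in place of $n$.

\medskip\noindent\emph{A common scheme for (a) and (b).}
For $t\ge2$, let $a_t\le t-2$ be the leftmost position from which a marker moves at step $t$. By Lemma~\ref{lem:markers},
\begin{equation}
\label{eq:distance}
\sum_{t=2}^e(t-1-a_t)\le We .
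\end{equation}
Every operand $p$ of operation $t$ has $\lambda(p)>a_t$. So for $s\le a_t$, the set $C(s,t)$ is $C(s,t-1)$ together with the old pages first used at step $t$.

After step $t$ the algorithm holds the checkpoints at a set $S_t$ of at most $j$ marker positions. At step~1 it loads $O_1$, executes the operation, and sets $S_1=\{0\}$. At step $t\ge2$ it chooses $S_t$ and a restart position $s^*$ such that
\begin{equation}
\label{eq:restart}
s^*\in S_{t-1},\qquad s^*\le a_t,\qquad S_t\cap[0,s^*)\subseteq S_{t-1}.
\end{equation}
It keeps only the checkpoints at $s^*$ and at $S_t\cap[0,s^*)$, and completes them by loading the old pages first used at step $t$. It then replays from $s^*$ through operation $t$, retaining the other checkpoints of $S_t$ as it passes them. This takes $t-1-s^*$ recomputations.

While operation $u+1$ is executed, the memory holds its result, the set $C(u,t)$, and checkpoints at marker positions $u_1<\dots<u_m<u$ with $m\le j$. Since each $u_i$ carries a marker, $W\ge\nu(u_1)>\dots>\nu(u_m)>\nu(u)$. By Lemma~\ref{lem:markers}, the memory used is at most $1+\sum_{i=0}^j(W-i)=K_j(h)$.

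\medskip\noindent\emph{Part (a).}
Take $j=W$, let $S_t$ be the set of all marker positions, and let $s^*=a_t$. Then~\eqref{eq:restart} holds, and~\eqref{eq:distance} bounds the recomputations.

\medskip\noindent\emph{Part (b).}
We select markers at geometrically growing distances, adapting the pointer hierarchies of~\cite{BP,MP}. Put $d_i(t)=t^{i/j}$ for $0\le i\le j$, and note that $t-d_i(t)$ is nondecreasing for $t\ge1$. The set $S_t$ consists of \emph{pointers} $s_1,\dots,s_j$ to marker positions, all equal to $0$ at step~1. After step $t$ they satisfy
\begin{equation}
\label{eq:pointer}
s_i\ge t-2d_i(t),\qquad\text{and no marker lies in }[\,t-d_i(t),\,s_i).
\end{equation}
At step $t\ge2$, call pointer $i$ \emph{stale} if $s_i<t-2d_i(t)$. Let $i_0\ge1$ be the least index with $t-a_t\le d_{i_0}(t)$; it exists because $d_j(t)=t$. Position $a_t$ carried a marker after step $t-1$, so~\eqref{eq:pointer} for that step gives $s_{i_0}\le a_t$. Let $s^*$ be the leftmost among $s_{i_0}$ and the stale pointers. Reset every pointer $s_i\ge s^*$ to the leftmost current marker position that is at least $t-d_i(t)$. There is one, since $t-1$ carries a marker.

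The only new marker position is $t-1$, so by~\eqref{eq:pointer} for step $t-1$ no pointer moves left. The pointers smaller than $s^*$ are not stale, and they still carry markers because $s^*\le a_t$. Hence~\eqref{eq:restart} and~\eqref{eq:pointer} hold at step $t$.

If $s^*$ is the position of a stale pointer, that pointer advances by more than $(t-s^*)/2$. Each pointer advances by at most $e$ in all, so these steps cost at most $2je$ recomputations. At every other step $s^*$ is the previous value of $s_{i_0}$, and
\[
t-1-s^*\le2d_{i_0}(t)=2t^{1/j}d_{i_0-1}(t)\le2e^{1/j}(t-a_t)\le4e^{1/j}(t-1-a_t).
\]
By~\eqref{eq:distance}, the total is at most $2je+4We^{1+1/j}\le6he^{1+1/j}$.

\medskip\noindent\emph{Part (c).}
Let $q=\lfloor k/(4h^2)\rfloor\ge k/(8h^2)$. Each marker gets up to $q$ evenly spaced checkpoints, maintained by the familiar doubling rule (see~\cite{BarOn}). After step $t$, a marker at position $a$ has \emph{spacing} $\Delta$, the least power of two with $\Delta\ge1$ and $q\Delta\ge t-a$. Its \emph{grid} consists of the positions $a,a+\Delta,a+2\Delta,\dots$ that are at most $t-1$. The algorithm holds $C(s,t)\cup\{v_{s+1}\}$ for every position $s$ in every grid.

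The only new grid position at step $t$ is $t-1$. So apart from $O_t\cup\{v_t\}$, every page to be held after step $t$ was held after step $t-1$, and we need only obtain the operands. An old page used for the first time is loaded. For any other operand $p$, take the marker that $p$ moves. Let $a$ and $\Delta$ be its position and spacing after step $t-1$, and let $s$ be the last position of that grid smaller than $\lambda=\lambda(p)$. Then $\lambda-s\le\Delta$ and $p\in O_\lambda\cup\{v_\lambda\}$. If $\lambda=s+1$, then $p$ is already held. Otherwise we obtain it by replaying operations $s+2,\dots,\lambda$ from $C(s+1,t-1)$, which is held. The cost is at most $\Delta-1\le2(t-1-a)/q$, that is, $2/q$ times the distance the marker moves.

By Lemma~\ref{lem:markers}, the phase has at most $2We/q\le32h^3e/k$ recomputations. The grids take at most $Wq(W+1)$ slots, the operands $W$, and the replay or final execution $W+1$. The total is at most $(W+1)(Wq+2)\le4h^2q\le k$.
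\end{proof}

The lower and upper bounds together give the worst-case number of recomputations that competitiveness requires, for deterministic and randomized algorithms alike:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Online memory & Recomputations as $n\to\infty$\\
\hline
$h\le k\le2h-3$ & no amount suffices\\
$2h-2\le k\le\binom{h-1}2+1$ & $n^{1+\Theta(h/k)}$\\
$k\ge\binom h2+1$ & $\Theta(h^3/k)\cdot n$\\
\hline
\end{tabular}
\end{center}
For the last row, $h^2\le3k$, so Theorem~\ref{thm:main} gives the lower bound $2^{-19}h^3n/k$. Part (a) for $k<4h^2$ and part (c) otherwise give the upper bound $32h^3n/k$. For the middle row, the largest $j$ with $K_j(h)\le k$ satisfies $k<K_{j+1}(h)\le3jh$, and the least $j$ with $k\le K_{j+1}(h-1)$ satisfies $k>K_j(h-1)>j(h-2)/2$. Moreover, the exponent is exactly $1+1/j$ whenever $K_j(h)\le k\le K_{j+1}(h-1)$. For example, quadratic recomputation is necessary and sufficient for $2h-2\le k\le3h-8$.

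\section{Offline recomputation}
\label{sec:offline}
In the game of Hong and Kung the offline algorithm may recompute too. Let $\OPT^*(\sigma)$ be the least number of faults with memory $h$ and unlimited recomputation, the order of first executions still being fixed. Since $\OPT^*\le\OPT$, all our lower bounds hold against $\OPT^*$. Lemma~\ref{lem:phase} does not carry over, so one might hope to extend Theorem~\ref{thm:unlimited} to every $k$ against this stronger benchmark. In fact its range can grow by a factor of about two at most.

The difficulty is that the optimum may regenerate many pages from a small set that the requests do not identify. We show that a suitable random \emph{pair} of guesses reproduces this set with a probability depending only on $h$. The use of pairs was suggested by the box-covering theorem of B\'ar\'any and Lehel~\cite{BL}.

\begin{theorem}
\label{thm:hk}
For $k\ge4h$ there is a randomized online algorithm, with unlimited recomputation, that is competitive against $\OPT^*$ with ratio $2^{2^{O(h)}}$.
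\end{theorem}
\begin{proof}
Say that a set $T$ \emph{generates} a page $v$ if, starting from $T$ and keeping it in memory, one can obtain $v$ with no faults and at most $h$ further slots. Only ancestors of $v$ matter for this. Redefine the phases greedily as maximal runs of operations whose results are all generated by a single set of at most $h$ old pages. Suppose the optimum has no fault between its first executions of the first operations of two consecutive phases. Then its memory contents just before the former would generate all results up to and including the latter, against maximality. So there are at most $\OPT^*(\sigma)+1$ phases.

At step $t$, let $R_t$ be the set of results of the current phase up to $v_t$. Let $\mathcal T_t$ be the family of minimum-size sets of old pages that generate every page of $R_t$. For $T\in\mathcal T_t$, let $A(T)\supseteq R_t$ be the set of pages with a path to $R_t$ avoiding $T$. By Lemma~\ref{lem:path}, $T$ generates every page of $A(T)$. Every operand of a page of $A(T)$ lies in $A(T)\cup T$. Thus only pages of $A(T)$ need be computed to obtain those of $R_t$, and by minimality every page of $T$ is an operand of a page of $A(T)$. In particular $\mathcal T_t$ is finite.

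A pair $(T',T'')$ \emph{covers} $T$ if each page of $T$ is generated by $T'$ or by $T''$. For members of $\mathcal T_t$, this holds whenever $A(T)\subseteq A(T')\cup A(T'')$.

Let $M=3\cdot(4^h)!$. Every colouring of the edges of the complete graph on $M$ vertices with $4^h$ colours has a monochromatic triangle~\cite{GG}. We claim that any sequence $T_1,\dots,T_M$ in $\mathcal T_t$ has indices $i<j<l$ such that $(T_i,T_l)$ covers $T_j$. Write $A_i=A(T_i)$ and number the pages within each $T_i$. Colour the edge $i<j$ by the pair $(T_i\cap A_j,\ T_j\cap A_i)$, each component recorded as a subset of $\{1,\dots,h\}$. A monochromatic triangle $i<j<l$ gives
\[
T_i\cap A_j=T_i\cap A_l\qquad\text{and}\qquad T_l\cap A_j=T_l\cap A_i .
\]
Suppose some page of $A_j$ is outside $A_i\cup A_l$. Follow a path within $A_j$ from it to $R_t$, and let $y$ be the last page of the path outside $A_i\cup A_l$. If the next page is in $A_i$, then $y\in T_i\cap A_j\subseteq A_l$. If it is in $A_l$, then $y\in T_l\cap A_j\subseteq A_i$. Both are contradictions, which proves the claim.

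Now draw $T_1,\dots,T_M$ independently from any distribution on $\mathcal T_t$. By the claim and a union bound, $(T_1,T_3)$ covers $T_2$ with probability at least $M^{-3}$. By the minimax theorem there is therefore a distribution $\mu_t$ on pairs from $\mathcal T_t$ that covers each $T\in\mathcal T_t$ with probability at least $M^{-3}$.

The algorithm keeps a pair of sets in memory, initially empty. At step $t$, if it can obtain $v_t$ without faults while keeping the pair and using at most $2h$ further slots, it does so. Otherwise it replaces the pair by a fresh sample from $\mu_t$, loads $O_t$, and executes the operation. A replacement costs at most $3h$ faults.

Within a phase, the size of the sets in $\mathcal T_t$ is nondecreasing and lies between $1$ and $h$. So the phase splits into at most $h$ \emph{stages} of constant size, which depend only on $\sigma$. Fix a set $T^*$ in the last family of a stage. It belongs to $\mathcal T_t$ throughout the stage. Once the pair covers $T^*$, the stage has no further replacement: the algorithm can generate the pages of $T^*$ one at a time, hold them in $h$ slots, and generate $v_t$ from them. Each stage therefore has at most $M^3$ replacements in expectation, and $\E f(\sigma)\le3h^2M^3\,(\OPT^*(\sigma)+1)$.
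\end{proof}

\section{Conclusions}
\label{sec:end}
The impossibility theorem of Peserico and Scquizzato survives recomputation, up to a limit that can be located. With a budget of $\gamma$ recomputations per operation, where $0<\gamma\le1$, Theorems~\ref{thm:main} and~\ref{thm:upper} show that the least memory allowing competitiveness against $\OPT$ is $\Theta(h^3/\gamma)$. Their result is the endpoint $\gamma=0$. If any constant budget is allowed, the least memory is $h^2/2-O(h)$. With no limit on recomputation it is exactly $2h-2$.

The algorithms also give one answer to the question of~\cite{PS} about mitigation, since they are competitive although no fault is charged for creating a page. The answer relies on operations being repeatable and on their history being available at no cost. The lower bounds hold despite these advantages.

Three questions remain. We have not decided whether linear recomputation suffices for $\binom{h-1}2+1<k\le\binom h2$, except where Theorem~\ref{thm:unlimited} applies. Against an optimum that recomputes, we know only that the least memory for randomized competitiveness lies between $2h-2$ and $4h$. Finally, we do not know whether the ratio of Theorem~\ref{thm:hk} can be made independent of $h$ with memory $O(h)$.

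\end{document}
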